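\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\I}[1]{\operatorname{I}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{No Finite Energy Sends One Bit Reliably on the Peak-Limited
Poisson Channel with Dark Current and Noisy Passive Feedback:
Exact Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asoodeh, Lapidoth, and Wang showed that with noiseless feedback half a
photon sends a bit reliably over the Poisson channel, provided there is
no dark current or no peak-power constraint. We determine what remains
of this when the feedback link is passive and loses counts or adds
spurious ones. If each count is reported with probability $q>0$, then
$M$ messages cost $(M-1)/(qM)$ photons when the peak power is unlimited
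or when there are neither dark nor spurious counts. In all other cases
the cost is infinite, however slight the feedback noise. For these
cases, with the duration unconstrained, we find the exact error exponent
per unit of expected energy, for every fixed $M$ and at every positive
rate. The converse reveals a thinned copy of the feedback to the
receiver and then applies the Harris inequality.
\end{abstract}

\section{Introduction}

A photon counter illuminated with power $X(t)\ge0$ produces a point
process $Y$ of intensity $X(t)+\lambda_0$, where $\lambda_0\ge0$ is the
dark current. The power is limited by $X(t)\le A$, where
$0<A\le\infty$.

We give the transmitter a \emph{passive} (uncoded) feedback link. Each
count of $Y$ is reported at once with probability $q$, independently of
everything else, and is otherwise lost. The link also adds
\emph{spurious} counts, which form an independent Poisson process of
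intensity $\mu\ge0$. The transmitter sees only the superposition $Z$ of
the reported and the spurious counts. The receiver sees only $Y$. We
call the link \emph{noisy} if $q<1$ or $\mu>0$.

A code for $M\ge2$ equiprobable messages has an arbitrary finite
duration $T$. To send message $m$ it uses an input $X_m(t)$ that is a
predictable functional of $Z$, integrable on $[0,T]$ for every feedback
path. The decoder guesses $m$ from $Y$, with average error probability
$\pe$. The average energy, in photons, is
\[
 \frac1M\sum_{m=1}^M\En_m,\qquad
 \En_m=\E\Bigl[\int_0^T X_m(t)\,dt\Bigm| m\Bigr].
\]
Let $p^*(M,\En)$ be the infimum of $\pe$ over codes of average energy at
most $\En$, and let
\[
 \En_{\min}(M)=\inf\{\En:p^*(M,\En)=0\}.
\]
For the noiseless link, Asoodeh, Lapidoth, and Wang \cite{ALW} proved
that $\En_{\min}(M)=(M-1)/M$ if $A=\infty$ or $\lambda_0=0$. Their
transmitter switches off on seeing a single count, and so relies on the
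link being perfect. We treat every noisy link of the above kind.

\section{Main Results}

\begin{theorem}\label{thm:finite}
If the link is noisy and $q>0$, then
\[
 \En_{\min}(M)=
 \begin{cases}
 \dfrac{M-1}{qM}&\text{if $A=\infty$ or $\lambda_0=\mu=0$,}\\[2mm]
 \infty&\text{otherwise.}
 \end{cases}
\]
\end{theorem}

We next find how fast the energy must grow in the second case. Assume
\begin{equation}\label{eq:regime}
 \text{the link is noisy},\qquad A<\infty,\qquad \lambda_0+\mu>0,
\end{equation}
where now $q=0$ is allowed. Put $a=\lambda_0/A$ and $b=\mu/A$. A count
is seen by both terminals, by the receiver only, or by the transmitter
only. In units of $A$, the intensities of these three kinds under the
inputs $0$ and $A$ are
\[
 \pi^0=\bigl(qa,\,(1-q)a,\,b\bigr),\qquad
 \pi^1=\bigl(q(a+1),\,(1-q)(a+1),\,b\bigr).
\]
For $u\in[0,\infty)^3$ let $y(u)=u_1+u_2$ and $z(u)=u_1+u_3$ be the
intensities of $Y$ and $Z$, and put $z_i=z(\pi^i)$. For nonnegative
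scalars or vectors let
\[
 D(u\|w)=\sum_k\Bigl(u_k\ln\frac{u_k}{w_k}-u_k+w_k\Bigr),
\]
where a term equals $w_k$ if $u_k=0$ and is infinite if $u_k>0=w_k$.
For $i=0,1$ define
\[
 I_i(y,z)=\min\{D(u\|\pi^i):y(u)=y,\ z(u)=z\},\qquad
 g_i(y)=I_i(y,z_i).
\]
Thus $g_i(y)$ is the exponent of the event that the receiver sees
intensity $y$ while the transmitter sees nothing unusual. Finally, let
\[
 \alpha=\min_y\max\{g_0(y),g_1(y)\},\qquad
 \beta=\min_y\{g_0(y)+g_1(y)\}.
\]

\begin{theorem}\label{thm:fixed}
Under \eqref{eq:regime}, for every fixed $M\ge2$,
\[
 \lim_{\En\to\infty}-\frac{\ln p^*(M,\En)}{\En}
 =K_M:=\max\Bigl\{\frac{M}{M-1}\,\alpha,\ \beta\Bigr\}\in(0,\infty).
\]
In particular, since $\beta\le2\alpha$, one bit with error probability
$\epsilon\to0$ costs $(1+o(1))\ln(1/\epsilon)/(2\alpha)$ photons.
\end{theorem}

Theorem~\ref{thm:rate} in Section~\ref{sec:rate} gives the exponent when
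$M$ grows exponentially with the energy.

We record some elementary facts. The functions $I_i$ are convex and have
compact sublevel sets. The function $g_i$ vanishes only at $a+i$, so
$\alpha,\beta>0$. Under \eqref{eq:regime}, either $b>0$, and then
$g_1(a)<\infty$, or else $a>0$ and $q<1$, and then $g_0(a+1)<\infty$.
So $\alpha,\beta<\infty$.

Let $f_0,f_1\ge0$ be convex with $f_0(a)=f_1(a+1)=0$. If $y\le y'$ and
$y^*$ is the point of $[a,a+1]$ nearest to $y$, then
\begin{equation}\label{eq:proj}
 f_1(y^*)\le f_1(y),\qquad f_0(y^*)\le f_0(y').
\end{equation}
Taking $y'=y$ shows that $\alpha$ and $\beta$ are attained at points
$y_\alpha,y_\beta\in[a,a+1]$.

\section{Coding Scheme}\label{sec:scheme}

\subsection{Finite energy}

For Theorem~\ref{thm:finite} we use the scheme of \cite{ALW}. Split
$[0,T]$ into $M-1$ equal slots. Message $M$ is silent. Message $m<M$
uses power $P$ in slot $m$ until a feedback count arrives or the slot
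ends. The decoder declares the slot of its first count, or $M$ if it has
none.

The number of reported signal counts is at most one and has mean
$q\En_m$, so $\En_m\le1/q$. Also
\[
 \pe\le(\lambda_0+\mu)T+e^{-PT/(M-1)}.
\]
If $A=\infty$, take $T$ small and then $P$ large. If $A<\infty$ and
$\lambda_0=\mu=0$, take $P=A$ and $T$ large.

\subsection{Pulses with a rare retransmission}\label{sec:retx}

Assume \eqref{eq:regime}. Fix $\delta>0$ and a large integer $n$. A slot
is \emph{lit} (state $i=1$) if the input is $A$ throughout it, and
\emph{dark} (state $i=0$) if the input is zero.

The first phase has slots of duration $n/A$, so a lit slot costs $n$.
Let $Y_j$ and $Z_j$ be the numbers of counts of $Y$ and $Z$ in slot $j$,
divided by $n$. The transmitter tests whether $|Z_j-z_i|\le\delta$ in
every slot $j$, where $i$ is the state of that slot.

The second phase has $M$ slots of duration $n^2/A$. If the test failed,
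message $m$ lights slot $m$. Otherwise all slots are dark. The test
fails with probability exponentially small in $n$, so this phase costs
$o(1)$ on average. The receiver declares the first of these slots that
has more than $(a+\frac12)n^2$ counts. If there is none, it decodes from
the first phase.

Outside an event of probability $O(Me^{-cn^2})$, with $c>0$, every
second-phase slot falls on the correct side of the threshold and no
first-phase slot has more than $n^2$ counts. An error then requires that
the test is passed and the first-phase decision is wrong. Only
polynomially many values of $(Y_j,Z_j)$ remain. A Poisson variable of
mean $n\pi$ equals $nw$ with probability at most $e^{-nD(w\|\pi)}$.
Hence, for a slot in state $i$,
\begin{equation}\label{eq:types}
 \Pr[(Y_j,Z_j)=(y,z)]\le \mathrm{poly}(n)\,e^{-nI_i(y,z)},
\end{equation}
and different slots are independent. Put
$g_i^\delta(y)=\min_{|z-z_i|\le\delta}I_i(y,z)$. We consider two designs
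of the first phase. In both, the limit $\delta\to0$ is justified by the
compactness of the sublevel sets of $I_0$ and $I_1$.

\emph{One silent message.} There are $M-1$ slots. Message $m<M$ lights
slot $m$, and message $M$ lights none. The average energy is
$n(M-1)/M+o(1)$. The receiver regards slot $j$ as lit if
$g_1^\delta(Y_j)<g_0^\delta(Y_j)$. A slot in state $i$ that passes the
test and is misjudged has
\[
 I_i(Y_j,Z_j)\ge\max\{g_0^\delta(Y_j),g_1^\delta(Y_j)\}.
\]
By \eqref{eq:types}, the error exponent in $n$ is at least
$\min_y\max\{g_0^\delta(y),g_1^\delta(y)\}$, which tends to $\alpha$.
Per unit energy this is $\alpha M/(M-1)$.

\emph{No silent message.} There are $M$ slots, message $m$ lights slot
$m$, and the receiver picks a slot with the largest $Y_j$. The average
energy is $n+o(1)$. By \eqref{eq:types}, the exponent is at least
$\min_{y\le y'}\{g_1^\delta(y)+g_0^\delta(y')\}$. This tends to
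$\min_{y\le y'}\{g_1(y)+g_0(y')\}$, which equals $\beta$ by
\eqref{eq:proj}.

The better of the two designs achieves $K_M$.

\section{Converse}

\subsection{Finite energy}

Condition on the dark counts, on which of them are reported, and on the
spurious counts. Let $m_0$ be the decoder's guess when there is no
signal count. Let $w_m$ be the energy that message $m$ spends if no
signal count is ever reported.

With probability $e^{-w_m}$ there is no signal count. So for $m\ne m_0$
the conditional error probability $\epsilon_m$ is at least $e^{-w_m}$.
The energy spent before any signal count is reported has mean
$(1-e^{-qw_m})/q\ge(1-\epsilon_m^q)/q$. Averaging over the messages and
the conditioning, and using the concavity of $x^q$, we get
\[
 \En\ge\frac1q\Bigl(\frac{M-1}{M}-\pe^{\,q}\Bigr).
\]
This proves the first case of Theorem~\ref{thm:finite}. The second case
follows from Theorem~\ref{thm:fixed}, because $p^*$ is nonincreasing in
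$\En$. From now on we assume \eqref{eq:regime}.

\subsection{No dark current}

Let $a=0$, so that $b>0$. Then $I_0(y,z)=\infty$ for $y>0$, and
$\alpha=\beta=g_1(0)=1+D(b+q\|b)$.

Consider the law under which $Y$ is empty and the spurious counts have
intensity $\mu+qX_m(t)$. It gives $Z$ its true distribution, so the
expected energy is still $\En_m$. Its relative entropy with respect to
the true law is
\[
 \E\int_0^T\bigl(X_m(t)+D(\mu+qX_m(t)\|\mu)\bigr)dt\le g_1(0)\,\En_m,
\]
since the integrand is convex in $X_m(t)\in[0,A]$ and vanishes at zero.
By data processing, the true probability that $Y$ is empty is at least
$e^{-g_1(0)\En_m}$. An empty $Y$ causes an error for all messages but
one. Jensen's inequality now gives
\begin{equation}\label{eq:nodark}
 \pe\ge\frac{M-1}{M}\exp\Bigl(-\frac{M}{M-1}\,g_1(0)\,\En\Bigr),
\end{equation}
which proves Theorem~\ref{thm:fixed} for $a=0$.

\subsection{A genie that thins the feedback}

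Now let $a>0$. The energy is constrained only in expectation, so we
shall change the measure in a way that preserves the law of $Z$. We
shall also show the receiver a part $U$ of the feedback. The thinning
that produces $U$ is chosen so that, given $U$, every likelihood ratio
increases with the receiver's counts. We first select its parameters.

Call a pair $u,v\in[0,\infty)^3$ \emph{ordered} if $y(u)=y(v)$,
$z(u)=z_1$, both $D(u\|\pi^1)$ and $D(v\|\pi^0)$ are finite, and
\begin{equation}\label{eq:order}
 qa\le v_1\le u_1\le q(a+1),\qquad v_3\le b\le u_3.
\end{equation}

\begin{lemma}\label{lem:order}
If $y\in[a,a+1]$ and $g_1(y)+I_0(y,z)<\infty$, then there is an ordered
pair with
\[
 D(u\|\pi^1)\le g_1(y),\qquad D(v\|\pi^0)\le I_0(y,z),\qquad
 z_0\le z(v)\le\bar z:=\max\{z,z_0\}.
\]
\end{lemma}

\begin{proof}
Start from minimizers $u$ and $v$ for $g_1(y)$ and $I_0(y,z)$. Every $w$
with $y(w)=y$ satisfies
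\begin{equation}\label{eq:split}
 D(w\|\pi^i)=D(y\|a+i)
 +D\bigl((w_1,y-w_1)\,\big\|\,(qy,(1-q)y)\bigr)+D(w_3\|b).
\end{equation}
The middle term is convex in $w_1$ and vanishes at $qy$.

For $u$ we have $u_3=z_1-u_1$, so the last term is convex in $u_1$ and
vanishes at $q(a+1)$. Move $u_1$ to the nearest point of $[qy,q(a+1)]$,
keeping $y(u)$ and $z(u)$ fixed. Neither term increases, and now
$u_3\ge b$.

Move $v_1$ to the nearest point of $[qa,qy]$, and then set $v_2=y-v_1$
and $v_3=\min\{b,\bar z-v_1\}$. The middle term does not increase. If
$v_1$ was raised, the new $v_3$ is $b$. Otherwise $\bar z-v_1$ is at
least the old $v_3$, so the new $v_3$ lies between the old one and $b$.
Thus the last term does not increase either. Finally,
$z(v)=\min\{v_1+b,\bar z\}\in[z_0,\bar z]$.
\end{proof}

Fix a code and a message $m$. We place the counts in the rectangle
$\Gamma=[0,T]\times[0,A]$ and let $S=\{(t,h)\in\Gamma:h\le X_m(t)\}$.
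The area $|S|$ is the energy spent. Each point has one of five labels,
$1,1',2,3,3'$. The process $Y$ consists of the times of the points
labelled $1,1',2$, and $Z$ of the times of those labelled $1,1',3,3'$.
For $w\in[0,\infty)^5$, let $P_m^w$ be the law under which the labels
have intensities $w$ per unit area on $S$ and
$(\pi^0_1,0,\pi^0_2,\pi^0_3,0)$ off $S$.

We use standard facts about point processes with bounded intensities
\cite{Bremaud,Jacod}. An intensity that is a predictable functional of
the process itself determines its law. In particular, a deterministic
intensity gives a Poisson process. The density of a configuration is the
product of the intensities at its points, times the exponential of minus
the integrated total intensity. The reference measure for each label is
$\nu=\sum_k\mathrm{Leb}^k/k!$ on the finite subsets of $\Gamma$.

Choose an ordered pair, which may depend on $m$. Put $\theta_1=v_1/u_1$
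and $\theta_3=v_3/u_3$, with $0/0=1$. For a triple $w$ write
\[
 \hat w=\bigl(\theta_1w_1,\ (1-\theta_1)w_1,\ w_2,\
              \theta_3w_3,\ (1-\theta_3)w_3\bigr),
\]
and define $P_m=P_m^{\hat\pi^1}$ and $\tilde P_m=P_m^{\hat u}$. Under
$P_m$ the pair $(Y,Z)$ has its true law. Since $z(u)=z_1$, under both
laws $Z$ has intensity $Az_0+qX_m(t)$. Therefore
\begin{equation}\label{eq:same}
 |S|\text{ has the same distribution under $P_m$ and $\tilde P_m$.}
\end{equation}

The genie shows the receiver $\omega=(\omega_1,\omega_2,\omega_3)$. Here
$\omega_1$ and $\omega_3$ are the sets of points labelled $1$ and $3$,
and $\omega_2$ is the set of points labelled $1'$ or $2$, with these two
labels erased. Thus $\omega$ determines $Y$. The thinned feedback is the
unlabelled set
\[
 U=\omega_1\cup\omega_3.
\]
Under $\tilde P_m$, the triple $\omega$ has intensities $v$ on $S$ and
$\pi^0$ off $S$.

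Let $Q$ be the law under which $\omega_1,\omega_2,\omega_3$ are
independent Poisson processes on $\Gamma$ with intensities $\pi^0$. Let
$\ell_m$ and $\rho_m$ be the densities with respect to $Q$ of the laws
of $\omega$ under $P_m$ and $\tilde P_m$. They exist because $\omega_k$
is empty under both laws whenever $\pi^0_k=0$. (If $q=1$, finiteness of
the divergences forces $u_2=v_2=0$, and hence $\theta_1=1$.)

The next lemma removes all interaction between the messages. Let
$\omega^1,\dots,\omega^M$ each have law $Q$, share the same $U$, and be
conditionally independent given $U$. For $x\in[0,\infty)^M$ put
\[
 \Phi(x)=\sum_m x_m-\max_m x_m.
\]
This function is nondecreasing, concave, and homogeneous of degree one.

\begin{lemma}\label{lem:harris}
Every code satisfies
$M\pe\ge\E\,\Phi\bigl(\ell_1(\omega^1),\dots,\ell_M(\omega^M)\bigr)$.
\end{lemma}

\begin{proof}
Let $r=(a+1)/a$ and $\kappa=(1-\theta_1)\pi^1_1/\pi^0_2$, with
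$\kappa=0$ if $q=1$. In the density of $P_m$, sum over the set $V$ of
points labelled $1'$ and integrate over the set $W$ of points labelled
$3'$. Dividing by the density of $Q$ gives, with $0^0=1$,
\begin{multline*}
 \ell_m(\omega)=\sum_{V\subseteq\omega_2}\int
 \I{V\cup W\subseteq S}\,e^{-|S|}\,\kappa^{\#V}
 \bigl((1-\theta_3)b\bigr)^{\#W}\\
 \times(r\theta_1)^{\#(\omega_1\cap S)}\,
 \theta_3^{\#(\omega_3\cap S)}\,
 r^{\#((\omega_2\setminus V)\cap S)}\,\nu(dW).
\end{multline*}
In each term, $S$ is determined by $m$ and $U\cup V\cup W$.

Fix $U$. Adding a point to $\omega_2$ multiplies each existing integrand
by $1$ or $r$ and creates new nonnegative terms. Moving a point from
$\omega_3$ to $\omega_1$ leaves $S$ unchanged in each term, and at most
replaces a factor $\theta_3$ by $r\theta_1$. By \eqref{eq:order},
$r\theta_1\ge1\ge\theta_3$. So, given $U$, the function $\ell_m$ is
nondecreasing in $(\omega_1,\omega_2)$, however the encoder uses the
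feedback.

The Harris--FKG inequality \cite[Theorem~20.4]{LP} states that any two
decreasing events of a Poisson process with $\sigma$-finite intensity
measure, atoms allowed, are nonnegatively correlated. It applies under
$Q(\cdot\,|U)$. Indeed, $\omega_2$ is Poisson, and $\omega_1$ is an
independent thinning of $U$. If $b=0$ this thinning is all of $U$.
Otherwise it is the support of a Poisson process with an atom of mass
$\ln(z_0/b)$ at each point of $U$. Intersections of decreasing events
are decreasing, so by induction
\[
 Q\bigl(\max_m\ell_m\le t\bigm|U\bigr)\ge\prod_m Q(\ell_m\le t\,|\,U),
 \qquad t\ge0.
\]
Integrating the complementary probabilities over $t$ gives
$\E_Q\max_m\ell_m(\omega)\le\E\max_m\ell_m(\omega^m)$. The lemma follows
because $M(1-\pe)\le\E_Q\max_m\ell_m(\omega)$ and $\E_Q\ell_m=1$.
\end{proof}

It remains to estimate the likelihood ratios one message at a time. For
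$n,\delta>0$ put
\[
 \Lambda_1=e^{n(D(u\|\pi^1)+\delta)},\qquad
 \Lambda_0=e^{n(D(v\|\pi^0)+\delta)},\qquad
 \Lambda_U=e^{n(D(z(v)\|z_0)+\delta)}.
\]
Write $\bar\rho_m=\E_Q[\rho_m|U]$ and
\[
 G_m=\{\omega:\ \rho_m\le\Lambda_1\ell_m,\ \ \rho_m\le\Lambda_0,\ \
 \bar\rho_m\le\Lambda_U\}.
\]

\begin{lemma}\label{lem:typical}
We have $\tilde P_m(|S|\le n,\ \omega\notin G_m)\le c/n$, where $c$
depends only on the channel, on $(u,v)$, and on $\delta$.
\end{lemma}

\begin{proof}
Let $w\in[0,\infty)^5$ satisfy $D(\hat u\|w)<\infty$, and let
$L=d\tilde P_m/dP_m^w$. If $N_k$ is the number of points in $S$ with
label $k$, then $\tilde P_m$-almost surely
\[
 \ln L=|S|\,D(\hat u\|w)
 +\sum_{k:\hat u_k>0}(N_k-\hat u_k|S|)\ln\frac{\hat u_k}{w_k}.
\]
The sum is the final value of a zero-mean $\tilde P_m$-martingale. Stop
this martingale when the energy spent first exceeds $n$. Its second
moment is then at most $n\sum_k\hat u_k\ln^2(\hat u_k/w_k)$, and
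stopping has no effect on the event $\{|S|\le n\}$. By Chebyshev's
inequality,
\[
 \tilde P_m\bigl(|S|\le n,\ \ln L>n(D(\hat u\|w)+\delta/2)\bigr)=O(1/n).
\]
If $f\ge0$ has mean at most one under $P_m^w$, then $f/L$ has mean at
most one under $\tilde P_m$. So $f>Le^{n\delta/2}$ has
$\tilde P_m$-probability at most $e^{-n\delta/2}$, and
\begin{equation}\label{eq:spectrum}
 \tilde P_m\bigl(|S|\le n,\ f>e^{n(D(\hat u\|w)+\delta)}\bigr)=O(1/n).
\end{equation}

We apply \eqref{eq:spectrum} three times. To \emph{rescale} a group of
labels is to multiply their entries in $\hat u$ by a common factor so as
to reach a given total. If these entries are all zero, the total is
placed on any one of them.
\begin{enumerate}
\item Take $w=\hat\pi^1$ and $f=\rho_m/\ell_m$. Here
$D(\hat u\|w)=D(u\|\pi^1)$.
\item Rescale the groups $\{1\},\{1',2\},\{3\}$ to the totals
$\pi^0_1,\pi^0_2,\pi^0_3$. Then $D(\hat u\|w)=D(v\|\pi^0)$. Under
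$P_m^w$ the triple $\omega$ has constant intensities and hence law $Q$.
Take $f=\rho_m$.
\item Rescale the group $\{1,3\}$ to the total $z_0$. Then
$D(\hat u\|w)=D(z(v)\|z_0)$. Under $P_m^w$ the set $U$ is Poisson of
intensity $z_0$, as it is under $Q$. Take $f=\bar\rho_m$.
\end{enumerate}
A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed} for $a>0$}

Fix $\delta>0$ and put $\gamma=\delta/(2+2\delta)$. We use only ordered
pairs with $z(v)=z_0$. For such a pair, under $\tilde P_m$, the set $U$
has intensity $z_0$ everywhere. The primed points together have
intensity $z_1-z_0$ on $S$ and zero off $S$. Consequently
$\bar\rho_m=1$, and the joint law of $(U,|S|)$ is the same for all such
pairs. We may therefore define
\[
 \xi_m(U)=\E_{\tilde P_m}\bigl[\,|S|\bigm|U\bigr]
\]
before choosing the pairs.

By \eqref{eq:same} and Markov's inequality,
$\sum_m\xi_m\le(1+\delta)M\En$ with probability at least $2\gamma$. Let
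$n_m$ be the least multiple of $\delta\En$ that exceeds
$(1+\delta)\xi_m$. On the above event,
\[
 \sum_m n_m\le M\En',\qquad
 \En':=\bigl((1+\delta)^2+\delta\bigr)\En,
\]
and the vector $(n_m/\En)_m$ lies in a set of size $J$ that depends only
on $M$ and $\delta$. So this vector is constant on a subevent
$\mathcal U$, determined by $U$, of probability at least $2\gamma/J$.
From now on $n_m$ denotes this constant value, and we number the
messages so that $n_1\le n_2\le\dots\le n_M$. On $\mathcal U$, Markov's
inequality gives $\tilde P_m(|S|\le n_m|U)\ge2\gamma$.

Put
\[
 y_1=y_\beta,\qquad y_2=\frac{n_1y_\beta+(n_2-n_1)y_\alpha}{n_2}.
\]
By convexity, for $i=0,1$,
\begin{equation}\label{eq:pair}
 n_1g_{1-i}(y_1)+n_2g_i(y_2)\le n_1\beta+(n_2-n_1)\alpha
 \le K_M\frac{n_1+(M-1)n_2}{M}\le K_M\En'.
\end{equation}
For $m=1,2$ use the pair that Lemma~\ref{lem:order} gives for
$(y_m,z_0)$, and define $G_m$ with $n=n_m$. The other messages may use
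the pair of message $1$.

These pairs come from a finite list that does not depend on $\En$ or on
the code, and $n_m\ge\delta\En$. By Lemma~\ref{lem:typical} and Markov's
inequality, the set of $U$ on which
$\tilde P_m(|S|\le n_m,\ \omega\notin G_m|U)>\gamma$ has probability
$O(1/\En)$. So for large $\En$, with probability at least $\gamma/J$,
\begin{equation}\label{eq:both}
 \E_Q\bigl[\rho_m\I{G_m}\bigm|U\bigr]=\tilde P_m(G_m|U)\ge\gamma
 \quad\text{for both }m=1,2.
\end{equation}

Suppose that $\omega^1\in G_1$ and $\omega^2\in G_2$. Then
\[
 \ell_1(\omega^1)\ge\rho_1(\omega^1)e^{-n_1(g_1(y_1)+\delta)},\qquad
 1\ge\rho_2(\omega^2)e^{-n_2(g_0(y_2)+\delta)},
\]
and likewise with the two messages exchanged. Multiplying and using
\eqref{eq:pair} yields
\[
 \min\{\ell_1(\omega^1),\ell_2(\omega^2)\}
 \ge\rho_1(\omega^1)\rho_2(\omega^2)\,e^{-(K_M+\delta M)\En'}.
\]
Since $\Phi(x)\ge\min\{x_1,x_2\}$, Lemma~\ref{lem:harris}, conditional
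independence, and \eqref{eq:both} give
\[
 M\pe\ge\frac{\gamma^3}{J}\,e^{-(K_M+\delta M)\En'}.
\]
Letting $\En\to\infty$ and then $\delta\to0$ completes the proof.
\hfill$\square$

\section{Sending Bits at a Positive Rate}\label{sec:rate}

Now let the message carry $R$ nats per photon. Define
\[
 g_{0,R}(y)=\min\{I_0(y,z):D(z\|z_0)\le R\}.
\]
The constraint describes the feedback intensities that one expects to
find somewhere among $e^{Rn}$ dark slots.

\begin{theorem}\label{thm:rate}
Under \eqref{eq:regime}, for every $R>0$,
\[
 \lim_{\En\to\infty}-\frac{\ln p^*(\lceil e^{R\En}\rceil,\En)}{\En}
 =E(R):=\min_y\Bigl\{g_1(y)+\bigl[g_{0,R}(y)-R\bigr]^+\Bigr\}.
\]
\end{theorem}

The function $g_{0,R}$ is convex and vanishes at $a$, so by
\eqref{eq:proj} the minimum is attained in $[a,a+1]$. The minimization
is jointly convex in $(y,z,R)$, and $E(R)\le\beta$. Hence $E$ is convex
and finite, and therefore continuous on $(0,\infty)$.

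\begin{proof}[Proof of the converse]
If $a=0$, then $E(R)=g_1(0)$ and \eqref{eq:nodark} suffices. Let $a>0$
and $0<R'<R$. Take $(y,z)$ attaining $E(R')$, with $y\in[a,a+1]$, and
use the pair of Lemma~\ref{lem:order} for every message. It satisfies
$D(z(v)\|z_0)\le R'$. Choose $\delta>0$ with $(1+\delta)(R'+\delta)<R$,
and put $n=(1+\delta)\En$ and $\gamma=\delta/(2+2\delta)$.

By \eqref{eq:same} and Markov's inequality,
$\sum_m\tilde P_m(|S|\le n)\ge2\gamma M$. By Lemma~\ref{lem:typical} and
the choice of $\delta$, for large $\En$,
\[
 \sum_m\tilde P_m(G_m)\ge\gamma M,\qquad \Lambda_U\le\gamma M/4.
\]
Put $F_m=\rho_m(\omega^m)\I{\omega^m\in G_m}$, $s_m=\E[F_m|U]$, and
$s=\sum_m s_m$. Then
\[
 \ell_m(\omega^m)\ge F_m/\Lambda_1,\qquad 0\le F_m\le\Lambda_0,\qquad
 s_m\le\Lambda_U,\qquad \E s\ge\gamma M.
\]

Given $\omega^1,\dots,\omega^M$, draw independent Bernoulli variables
$B_m$ with means $F_m/\Lambda_0$. Given $U$ alone, they are independent
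with means $s_m/\Lambda_0$. Moreover,
\[
 \Phi(B)=\Bigl(\sum_m B_m-1\Bigr)^+
 \ge\frac12\sum_m B_m\I{B_j=1\text{ for some }j\ne m}.
\]
By the concavity and homogeneity of $\Phi$,
\[
 \E[\Phi(F)|U]\ge\Lambda_0\,\E[\Phi(B)|U]
 \ge\frac12\sum_m s_m\bigl(1-e^{-(s-s_m)/\Lambda_0}\bigr).
\]
The event $\{s\ge\gamma M/2\}$ contributes at least $\gamma M/2$ to
$\E s$, and on it $s-s_m\ge\gamma M/4$ for all $m$.
Lemma~\ref{lem:harris} therefore gives
\[
 \pe\ge\frac{\E\,\Phi(F)}{M\Lambda_1}
 \ge\frac{\gamma}{4\Lambda_1}\Bigl(1-e^{-\gamma M/(4\Lambda_0)}\Bigr)
 \ge\frac{\gamma}{8\Lambda_1}
 \min\Bigl\{1,\frac{\gamma M}{4\Lambda_0}\Bigr\}.
\]
Letting $\En\to\infty$ and then $\delta\to0$ bounds the exponent by
\[
 D(u\|\pi^1)+\bigl[D(v\|\pi^0)-R\bigr]^+\le E(R').
\]
Now let $R'\uparrow R$.
\end{proof}

\begin{proof}[Proof of the direct part]
Use the design of Section~\ref{sec:retx} with no silent message and
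$n=\lfloor\En\rfloor-1$, so that $M=O(e^{Rn})$. Replace the test by
\[
 |Z_m-z_1|\le\delta,\qquad
 D(Z_j\|z_0)\le R+\delta\ \text{ for all }j\ne m.
\]
By the Chernoff bound, a dark slot fails with probability at most
$2e^{-n(R+\delta)}$. So the test still fails with exponentially small
probability, and the average energy is $n+o(1)\le\En$. The term
$O(Me^{-cn^2})$ remains negligible.

Any other error requires that the test is passed and $Y_j\ge Y_m$ for
some $j\ne m$. By \eqref{eq:types} and the union bound over $j$,
truncated at one, this has probability at most
\[
 \mathrm{poly}(n)\max_{y\le y'}\ e^{-ng_1^\delta(y)}
 \min\bigl\{1,Me^{-ng_{0,R+\delta}(y')}\bigr\}.
\]
As $\delta\to0$, by compactness of the sublevel sets, the exponent tends
to $\min_{y\le y'}\{g_1(y)+[g_{0,R}(y')-R]^+\}$. This equals $E(R)$ by
\eqref{eq:proj}.
\end{proof}

\section{Discussion}

The half photon of \cite{ALW} reappears when the link is nearly perfect.
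Let $\mu=0$ and $a>0$, and let $\eta=1-q$ be the loss probability. Then
$g_i(y)=D(y-q(a+i)\|\eta(a+i))$ for $y\ge q(a+i)$, and $g_i(y)=\infty$
otherwise. For small $\eta$ the minimum defining $\alpha$ is attained at
$y=q(a+1)$, so
\[
 \alpha=D(q\|\eta a)=\ln(1/\eta)+O(1).
\]
If first $\epsilon\to0$ and then $\eta\to0$, one bit thus costs
$(\frac12+o(1))\ln\epsilon/\ln\eta$ photons. Each half photon buys about
one factor of $\eta$ in the error probability.

The saving of $(M-1)/M$ in \cite{ALW} comes from a silent message.
Theorem~\ref{thm:fixed} shows when this is still the better design. For
$a=1$, $q=0.9$, and $\mu=0$ we have $\alpha\approx1.178$ and
$\beta\approx1.356$, so it is better exactly when $M\le7$. Here
$K_2\approx2.36$, against $0.17$ without feedback ($q=0$).

For $a>0$, the exponent $E(R)$ is positive exactly when
$R<D(a+1\|a)$, the capacity per unit cost \cite{Verdu}. At every such
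rate, any link with $q>0$ is strictly better than none, however large
$\mu$ is. Indeed, \eqref{eq:split} gives $g_{0,R}(y)\ge D(y\|a)$ and
$g_1(y)\ge D(y\|a+1)$, with equality when $q=0$. For $q>0$ the second
inequality is strict unless $y=a+1$, and that point is not a minimizer
for $q=0$.

The reliability function of the Poisson channel per unit time was found
by Wyner \cite{Wyner} without feedback, and by Lapidoth \cite{Lap93}
with noiseless feedback and no dark current. Asoodeh \cite{Asoodeh}
continued \cite{ALW} with a variable-length scheme under a peak
constraint, again for noiseless feedback. We know of no earlier bounds
for the noisy link studied here.

The closest earlier work on noisy feedback concerns the Gaussian
channel. There too, noiseless feedback allows a bit to be sent reliably
with finite energy \cite{PPV}. Kim, Lapidoth, and Weissman
\cite{KLW07,KLW11} showed that feedback noise makes the error exponent
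finite, and they bounded it. Achievable zero-rate exponents under
almost-sure energy constraints appear in \cite{XK,BY}. Our rare and
expensive retransmission is taken from \cite{KLW07,KLW11}. So are the
general ideas of using a genie and of changing the measure while
preserving the law of the feedback. Lemma~\ref{lem:typical} is a routine
information-spectrum estimate. The steps that make our bounds meet are
Lemmas~\ref{lem:order} and~\ref{lem:harris}: the optimal change of
measure can be realized by a thinning that keeps the likelihood ratios
monotone.

Our results assume a passive link and place no limit on the duration.
They do not cover coded feedback, or the noiseless link with both dark
current and a peak constraint.

\end{document}
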